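\documentclass[12pt,oneside]{article}
\usepackage[margin=30mm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\IN}{\mathbb{N}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\abs}[1]{\left|#1\right|}
\renewcommand{\d}{{\rm d}}
\newcommand{\eran}{e^{\rm ran}}
\newcommand{\eiid}{e^{\rm iid}}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{ex}{Example}
\newtheorem{rem}{Remark}
\newtheorem*{alg}{Algorithm}

\title{Monte Carlo methods for $L^2$-approximation\\
with i.i.d.\ points and arbitrary singular values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We approximate functions from a Hilbert space that is compactly embedded
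in $L^2$, using their values at $n$ independent and identically distributed
points. For a suitable sampling density, we construct a linear method whose
root mean square error on the unit ball is at most $\sqrt2\,\tau(n)$, where
$\tau(n)$ is an explicit function of the singular values. Their decay need
not be regular. For every sequence of singular values, there is a space in
which no method with i.i.d.\ points has an error below $\tau(n)$. We also
treat prescribed densities, with a bound in terms of Christoffel functions.
\end{abstract}

\section{Introduction}

Suppose that a function $f$ is to be recovered from its values at $n$ random
points, and that the result is judged in the norm of
$L^2=L^2(D,\mathcal A,\mu)$. All we know in advance is that $f$ lies in the
unit ball $F_\circ$ of a Hilbert space $F$ with a compact embedding into $L^2$.
A randomized algorithm $A$ for this task has the error
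\begin{equation*}
 \eran(A)=\sup_{f\in F_\circ}\big(\IE\norm{f-A(f)}_2^2\big)^{1/2}.
\end{equation*}
Let $e(n)$ be the infimum of these errors over all algorithms that use $n$
function values. Let $\eiid(n)\ge e(n)$ be the infimum over those whose points
are independent and identically distributed (i.i.d.), with a density of our
choice. The usual benchmark is given by the singular values
$\sigma(1)\ge\sigma(2)\ge\dots$ of the embedding, since $\sigma(n+1)$ is the
minimal error of deterministic algorithms that use $n$ arbitrary linear
functionals. We address two questions:
\begin{itemize}
 \item What is the best bound on $\eiid(n)$ that can be inferred from the
 singular values, for a given $n$ and for any kind of decay?
 \item Which density and which reconstruction achieve it?
\end{itemize}

Novak \cite{novak} showed that $e(n)\ge\sigma(2n)/\sqrt2$. For polynomial decay,
Wasilkowski and Wo\'zniakowski \cite{ww} matched this up to a power of
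$\ln\ln n$. This factor was removed by Krieg \cite{krieg}. He considered
majorants $L:\IN\to(0,\infty)$ such that, for some $r\ge0$,
\begin{equation}\label{regular}
 L(m)\ge2^{-r}L(n)\qquad\text{for all } n\le m\le2n,
\end{equation}
and proved that $\sigma\le L$ implies
\begin{equation}\label{krieg bound}
 e(n)\le 2^{r\lceil2r+3\rceil+1}\,L(n)\qquad\text{for all } n\in\IN.
\end{equation}
His multilevel method uses independent points, with a distribution that changes
from level to level. Cohen and Migliorati \cite{cm} analyzed weighted least
squares with i.i.d.\ points. For any fixed $s>0$, their result bounds
$\eiid(n)$ by a multiple of $\sigma(m+1)+n^{-s}\sigma(1)$, but $m$ is only of
order $n/\ln n$.

Later progress relied on dependent points. Cohen and Dolbeault \cite{cd}
obtained
\begin{equation}\label{cd bound}
 e(cn)\le C\,\sigma(n+1)
\end{equation}
with absolute constants $c$ and $C$ and without condition \eqref{regular}; see
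also Chen and Price \cite{cp} for a discrete version. Chkifa and Dolbeault
\cite{chd} gave explicit constants and reduced the oversampling to any factor
above one. In these papers, the points are obtained by sparsifying a larger
sample or are drawn one after another from densities that depend on the earlier
points. Surveys are provided by Krieg and Ullrich \cite[Section~7]{ku} and
Sonnleitner and Ullrich \cite[Section~5.3]{su}.

We answer both questions up to a factor $\sqrt2$ in the error and with no
loss in the number of points. The answer is the quantity
\begin{equation}\label{tau}
 \tau(n)=\max_{m}
 \left(\frac{m-1}{\sum_{k=1}^m\sigma(k)^{-2/n}}\right)^{n/2},
\end{equation}
where $m$ runs over the positive integers with $\sigma(m)>0$.

\begin{thm}\label{main thm}\leavevmode
\begin{itemize}
 \item[(a)] For every Hilbert space $F$ that is compactly embedded in $L^2$ and
 every $n\in\IN$, the linear algorithm $A_n$ of Section~\ref{main section} uses
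 $n$ i.i.d.\ points and satisfies
 \begin{equation*}
  \eiid(n)\le\eran(A_n)\le\sqrt2\,\tau(n).
 \end{equation*}
 \item[(b)] For every positive nonincreasing sequence $\sigma$ that is finite or
 tends to zero, there is a space $F$ with these singular values such that
 \begin{equation*}
  \eiid(n)\ge\tau(n)\qquad\text{for all } n\in\IN.
 \end{equation*}
 \item[(c)] There is no $C<\sqrt2$ such that $\eiid(n)\le C\,\tau(n)$ holds for
 all $F$ and all $n$.
\end{itemize}
\end{thm}

Part (a) contains \eqref{krieg bound}. Under the same assumptions, it yields
\begin{equation}\label{new regular}
 \eiid(n)\le\sqrt2\,\max\{1,4r\}^r\,L(n).
\end{equation}
The constant is smaller for every $r$, and its logarithm grows like $r\ln r$
instead of $r^2$. For i.i.d.\ points, this growth is optimal. For
$\sigma(k)=1/k$, we get the error bound $2\sqrt2/n$, while \eqref{krieg bound}
gives $64/n$. Even the estimates of \cite[Theorem~1.1]{chd} for dependent points
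only give about $7.1/n$ for large $n$ in this case.

Without any regularity, part (a) shows that the error $\sqrt2\,\varepsilon$ is
reached as soon as
\begin{equation*}
 n\ \ge\ 2\sum_{k:\,\sigma(k)>\varepsilon}\ln\frac{\sigma(k)}{\varepsilon}.
\end{equation*}
Thus the cost of a singular value is the logarithm of its ratio to the
tolerance, and no logarithm of the dimension appears. For rapid decay, our bound
is weaker than \eqref{cd bound}. Part (b) shows that this cannot be avoided:
inequality \eqref{cd bound} is false for i.i.d.\ points. We stress that (b)
concerns one space for each sequence $\sigma$. Other spaces with the same
singular values may admit smaller errors.

The upper bound comes from an estimate for individual functions. Given an
orthonormal system $b_1,b_2,\dots$ in $L^2$, we write
$\hat f(k)=\langle f,b_k\rangle_2$ and $f^\perp=f-\sum_k\hat f(k)b_k$.

\begin{thm}\label{individual thm}
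Let $b_1,b_2,\dots$ be a finite or infinite orthonormal system in $L^2$ and let
$p_1\ge p_2\ge\dots$ be a probability vector on its index set. For each
$n\in\IN$, the linear algorithm $A_n^p$ of Section~\ref{main section} uses $n$
i.i.d.\ points with density $\sum_kp_k|b_k|^2$ and satisfies
\begin{equation*}
 \IE\norm{f-A_n^pf}_2^2
 \le2\Big(\|f^\perp\|_2^2+\sum_k(1-p_k)^n\,|\hat f(k)|^2\Big)
 \qquad\text{for all } f\in L^2.
\end{equation*}
\end{thm}

The term in parentheses has a simple meaning. It is the mean square error that
we would make if we drew $n$ indices independently from $p$ and were told the
corresponding coefficients of $f$ exactly. Up to a factor two, the same number of
function values serves just as well.

Both theorems are proved in Section~\ref{main section}, which also contains the
consequences mentioned above. In Section~\ref{prescribed section}, we give up the
freedom to choose the density. We prove a counterpart of
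Theorem~\ref{individual thm} for any prescribed density, with a larger constant
and an additional polynomial factor in the weights.

\section{The Setting}

Throughout, $(D,\mathcal A,\mu)$ is an arbitrary measure space, and the scalars
are real or complex. The Hilbert space $F\ne\{0\}$ is a subset of $L^2$ with
compact inclusion, and $N\in\IN\cup\{\infty\}$ is its dimension. The singular
value decomposition provides an orthonormal system $(b_k)$ in $L^2$ such that
$(\sigma(k)b_k)$ is an orthonormal basis of $F$. The index $k$ ranges over the
positive integers not exceeding $N$. Every $f\in F$ satisfies
\begin{equation}\label{F norm}
 f^\perp=0\qquad\text{and}\qquad
 \norm{f}_F^2=\sum_k\sigma(k)^{-2}|\hat f(k)|^2.
\end{equation}
Conversely, \eqref{F norm} defines such a space for any orthonormal system and
any sequence $\sigma$ of the same length as in Theorem~\ref{main thm}(b).

An \emph{algorithm with $n$ i.i.d.\ points} is a mapping of the form
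\begin{equation*}
 A(f)(\omega)=\varphi\big(\omega,f(X_1(\omega)),\dots,f(X_n(\omega))\big)\in L^2,
\end{equation*}
where $\omega$ belongs to a probability space and $X_1,\dots,X_n$ are independent
points with a common density with respect to $\mu$. Neither the points nor the
measurable map $\varphi$ depend on $f$. The map $\varphi$ may be nonlinear, and it
has access to the points and to further random variables through $\omega$. The
number $\eiid(n)$ is the infimum of $\eran(A)$ over this class.

We fix measurable representatives of $f$ and of the functions $b_k$. Since the
points have a density, this choice affects the algorithms only on a null set. Let
$V_m$ be the span of $b_1,\dots,b_m$, with $V_0=\{0\}$, and let $P_m$ be the
orthogonal projection onto $V_m$ in $L^2$. For $x\in D$, we put
\begin{equation*}
 \kappa_{m,x}=\sum_{k=1}^m\overline{b_k(x)}\,b_k\in V_m.
\end{equation*}
Then $v(x)=\langle v,\kappa_{m,x}\rangle_2$ for $v\in V_m$. For $m\ge1$, the
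function
\begin{equation*}
 u_m(x)=\frac1m\norm{\kappa_{m,x}}_2^2=\frac1m\sum_{k=1}^m|b_k(x)|^2
\end{equation*}
is the probability density used in \cite{ww,krieg,cm}. We write
$x_+=\max\{x,0\}$ and $\ln_+x=(\ln x)_+$. The notation $x_n\preccurlyeq y_n$
means that $x_n\le Cy_n$ for some $C$ and all large $n$, and $x_n\asymp y_n$ means
that this holds in both directions.

\section{A Method for a Freely Chosen Density}\label{main section}

The density in Theorem~\ref{individual thm} is a mixture of the densities $u_m$.
We record the component from which each point is drawn, and this label determines
when and how the point is used. We set $p_{N+1}=0$ if $N$ is finite.

\begin{alg}
For a nonincreasing probability vector $p$ and $f\in L^2$, the approximation
$A_n^pf$ is computed as follows.
\begin{itemize}
 \item Draw independent pairs $(M_1,X_1),\dots,(M_n,X_n)$, where
 \begin{equation*}
  \IP(M_i=m)=m\,(p_m-p_{m+1})
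 \end{equation*}
 and where $X_i$ has the density $u_m$, given that $M_i=m$.
 \item Sort the pairs by their labels $M_i$, keeping the original order in case of
 a tie. Denote the result by $(m_1,Y_1),\dots,(m_n,Y_n)$, so that
 $m_1\le\dots\le m_n$.
 \item Start with $g_0=0$, compute
 \begin{equation*}
  g_i=g_{i-1}+\frac{f(Y_i)-g_{i-1}(Y_i)}{m_i\,u_{m_i}(Y_i)}\,\kappa_{m_i,Y_i}
  \qquad\text{for } i=1,\dots,n,
 \end{equation*}
 and return $A_n^pf=g_n$.
\end{itemize}
\end{alg}

We have $\sum_{m\ge k}(p_m-p_{m+1})=p_k$. Hence the probabilities of the labels
add up to one, and each $X_i$ has the density
\begin{equation*}
 \sum_m(p_m-p_{m+1})\sum_{k\le m}|b_k|^2=\sum_kp_k|b_k|^2.
\end{equation*}

The function $g_i$ is the element of $V_{m_i}$ closest to $g_{i-1}$ that
interpolates $f$ at $Y_i$. On a fixed space, this is the randomized Kaczmarz
method of Strohmer and Vershynin \cite{sv}. Related stochastic gradient methods
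with optimal sampling are studied by Gruhlke, Nouy and Trunschke \cite{gnt}. The
idea of correcting the residual on growing spaces is taken from Krieg
\cite{krieg}, and Zhang and Simon \cite{zs} use growing spaces for regression
with noisy data. What we add is the random labels and their sorting, which make
the error bounds of the single steps telescope.

A single step is described by the next lemma. It is a version of the known
estimate for inconsistent linear systems, see Zouzias and Freris \cite{zf} and
Epperly, Goldshlager and Webber \cite[Lemma~3 and Section~2.4]{egw}. We prove it
in the form that is needed here and in Section~\ref{prescribed section}.

\begin{lemma}\label{step lemma}
Let $X$ have the density $\rho$, and let $0<q\le1$ satisfy
$q\norm{\kappa_{m,x}}_2^2\le\rho(x)$ for almost all $x$. For $h\in L^2$, put
\begin{equation*}
 Rh=\frac{q\,h(X)}{\rho(X)}\,\kappa_{m,X}.
\end{equation*}
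Then $\IE\,Rh=qP_mh$ and $\IE\norm{Rh}_2^2\le q\norm h_2^2$. Consequently,
\begin{equation}\label{step}
 \IE\norm{h-Rh}_2^2\le(1-q)\norm h_2^2+2q\norm{h-P_mh}_2^2.
\end{equation}
\end{lemma}

\begin{proof}
The functions $b_1,\dots,b_m$ vanish almost everywhere on $\{\rho=0\}$. This
gives
\begin{equation*}
 \IE\,Rh=q\sum_{k\le m}\Big(\int_{\{\rho>0\}}h\,\overline{b_k}\,\d\mu\Big)b_k
 =qP_mh.
\end{equation*}
Moreover,
\begin{equation*}
 \IE\norm{Rh}_2^2
 =\int_{\{\rho>0\}}q\,|h(x)|^2\,\frac{q\norm{\kappa_{m,x}}_2^2}{\rho(x)}\,\d\mu(x)
 \le q\norm h_2^2.
\end{equation*}
The left side of \eqref{step} is therefore at most
$(1+q)\norm h_2^2-2q\norm{P_mh}_2^2$, which equals the right side.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{individual thm}]
We first condition on $M_1,\dots,M_n$. The sorting depends on the labels only.
Hence $Y_1,\dots,Y_n$ are conditionally independent, and $Y_i$ has the density
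$u_{m_i}$. Let $E_i$ be the conditional expectation of $\norm{f-g_i}_2^2$.
Since the labels are sorted, we have $g_{i-1}\in V_{m_i}$. The function
$h=f-g_{i-1}$ thus satisfies $h-P_{m_i}h=f-P_{m_i}f$, and it is conditionally
independent of $Y_i$. Lemma~\ref{step lemma} with $\rho=u_{m_i}$ and $q=1/m_i$
shows that
\begin{equation}\label{recursion}
 E_i\le\Big(1-\frac1{m_i}\Big)E_{i-1}+\frac2{m_i}\norm{f-P_{m_i}f}_2^2.
\end{equation}
For $0\le i\le n$, put $w_i=\prod_{l=i+1}^n(1-1/m_l)$, so that $w_n=1$ and
$w_i/m_i=w_i-w_{i-1}$ for $i\ge1$. We multiply \eqref{recursion} by $w_i$ and sum
over $i$ to get
\begin{equation*}
 E_n\le w_0\norm f_2^2+2\sum_{i=1}^n(w_i-w_{i-1})
 \Big(\|f^\perp\|_2^2+\sum_{k>m_i}|\hat f(k)|^2\Big).
\end{equation*}
Now expand $\norm f_2^2=\|f^\perp\|_2^2+\sum_k|\hat f(k)|^2$. The total
coefficient of $\|f^\perp\|_2^2$ is $2-w_0\le2$. For fixed $k$, the indices $i$
with $m_i<k$ form a possibly empty initial segment $1,\dots,i(k)$. The total
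coefficient of $|\hat f(k)|^2$ is thus
\begin{equation*}
 w_0+2\,(w_{i(k)}-w_0)\le2\,w_{i(k)}
 =2\prod_{i=1}^n\Big(1-\frac{\mathbf 1_{\{M_i\ge k\}}}{M_i}\Big).
\end{equation*}
The last product no longer refers to the sorting. Its factors are independent,
and each has the expectation $1-\sum_{m\ge k}(p_m-p_{m+1})=1-p_k$. Taking the
expectation over the labels completes the proof.
\end{proof}

It remains to choose $p$. A similar optimization of probabilities occurs in the
work of Novak \cite{novak} on randomized methods with arbitrary functionals.

\begin{lemma}\label{tau lemma}
Let $n\in\IN$. The maximum in \eqref{tau} exists, and for $\varepsilon\ge0$,
\begin{equation}\label{criterion}
 \tau(n)\le\varepsilon\quad\Longleftrightarrow\quad
 \sum_k\Big(1-\big(\varepsilon/\sigma(k)\big)^{2/n}\Big)_+\le1.
\end{equation}
Every probability vector $p$ satisfies
\begin{equation*}
 \sup_k\,\sigma(k)^2(1-p_k)^n\ge\tau(n)^2.
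\end{equation*}
Equality holds for the nonincreasing and finitely supported probability vector
\begin{equation*}
 p_k^*=\Big(1-\big(\tau(n)/\sigma(k)\big)^{2/n}\Big)_+.
\end{equation*}
\end{lemma}

\begin{proof}
The numbers $a_k=\sigma(k)^{-2/n}$ are nondecreasing. If $N=\infty$, they tend to
infinity. In that case, the quotient in \eqref{tau} is positive for $m=2$ and
tends to zero, so that it has a positive maximum. By monotonicity, the sum in
\eqref{criterion} equals
\begin{equation*}
 \sup_{m}\Big(m-\varepsilon^{2/n}\sum_{k\le m}a_k\Big),
\end{equation*}
where $m$ runs over the integers with $0\le m\le N$. This supremum is at most one
precisely if $\varepsilon\ge\tau(n)$, and it equals one for
$\varepsilon=\tau(n)$. This proves \eqref{criterion} and shows that $p^*$ is a
probability vector. By its definition, $p^*$ is nonincreasing, has finite support
and satisfies $\sigma(k)^2(1-p_k^*)^n\le\tau(n)^2$. Finally, let $p$ be any
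probability vector and let $\varepsilon^2=\sup_k\sigma(k)^2(1-p_k)^n$. Then the
$k$-th summand in \eqref{criterion} is at most $p_k$, and hence
$\tau(n)\le\varepsilon$.
\end{proof}

\begin{alg}
We define $A_n=A_n^{p^*}$ with $p^*$ from Lemma~\ref{tau lemma}.
\end{alg}

The lower bound below is a coupon collector argument. Such arguments are a
familiar obstruction to independent sampling, see for instance Rudelson and
Vershynin \cite{rv}. Theorem~\ref{main thm} says that no space causes an error
more than $\sqrt2$ times as large as this obstruction does.

\begin{proof}[Proof of Theorem~\ref{main thm}]
(a) For $f\in F_\circ$, Theorem~\ref{individual thm}, Lemma~\ref{tau lemma} and
\eqref{F norm} give
\begin{equation*}
 \IE\norm{f-A_nf}_2^2\le2\sum_k(1-p_k^*)^n|\hat f(k)|^2
 \le2\,\tau(n)^2\norm f_F^2\le2\,\tau(n)^2.
\end{equation*}

(b) Let $A$ be an algorithm with $n$ i.i.d.\ points and let $f\in F_\circ$. If $f$
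vanishes at all points, then $A(f)=A(-f)$, and the parallelogram law gives
\begin{equation*}
 \norm{f-A(f)}_2^2+\norm{-f-A(-f)}_2^2\ge2\norm f_2^2.
\end{equation*}
Taking expectations, we arrive at
\begin{equation}\label{fooling}
 \max_{g\in\{f,-f\}}\IE\norm{g-A(g)}_2^2
 \ge\norm f_2^2\ \IP\big(f(X_1)=0\big)^n.
\end{equation}
Now let $D$ be the index set of $\sigma$ with the counting measure, let $b_k$ be
the indicator function of $\{k\}$, and define $F$ by \eqref{F norm}. Put
$p_k=\IP(X_1=k)$. Inequality \eqref{fooling} for $f=\sigma(k)b_k$ and
Lemma~\ref{tau lemma} imply
\begin{equation*}
 \eran(A)^2\ge\sup_k\,\sigma(k)^2(1-p_k)^n\ge\tau(n)^2.
\end{equation*}

(c) We take $n=1$ and $D=\{1,2\}$ with the counting measure. For an integer
$s\ge2$, let
\begin{equation*}
 b_1=\tfrac1{\sqrt2}(1,1),\qquad b_2=\tfrac1{\sqrt2}(1,-1),\qquad
 \sigma(1)=s^2,\qquad\sigma(2)=1.
\end{equation*}
Then $\tau(1)^2=1/(1+s^{-4})<1$. Define $a>0$ by $a^2=2/(1+4s^{-2})$ and consider
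the $2s$ functions $f_{i,j}=(ai,aj)$ with $i,j\in\{0,\dots,s\}$ and $|i-j|=1$.
They lie in $F_\circ$, because
\begin{equation*}
 \norm{f_{i,j}}_F^2=\frac{a^2}2\Big(\frac{(i+j)^2}{s^4}+1\Big)\le1.
\end{equation*}
Fix an algorithm with one point and fix $\omega$. By symmetry, we may assume that
$X_1(\omega)=1$. For $1\le i\le s-1$, the functions $f_{i,i-1}$ and $f_{i,i+1}$
lead to the same output and have the distance $2a$. Their squared errors thus add
up to at least $2a^2$. So the average squared error over all $2s$ functions is at
least $a^2(1-1/s)$ for every $\omega$. It follows that
$\eiid(1)^2\ge a^2(1-1/s)$, and this tends to $2$ as $s\to\infty$.
\end{proof}

For applications, it is convenient to translate $\tau$ into a number of points.
For $\varepsilon>0$, let
\begin{equation*}
 H(\varepsilon)=2\sum_k\ln_+\frac{\sigma(k)}\varepsilon,\qquad
 H_-(\varepsilon)=2\sum_k\Big(1-\frac1k\Big)\ln_+\frac{\sigma(k)}\varepsilon.
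\end{equation*}

\begin{cor}\label{complexity cor}
For all $n\in\IN$ and $\varepsilon>0$,
\begin{equation*}
 n\ge H(\varepsilon)\quad\Longrightarrow\quad\tau(n)\le\varepsilon
 \quad\Longrightarrow\quad n\ge H_-(\varepsilon).
\end{equation*}
In particular, $n\ge H(\varepsilon)$ i.i.d.\ points suffice for the error
$\sqrt2\,\varepsilon$ in every space, and $n\ge H_-(\varepsilon)$ i.i.d.\ points
are needed for the error $\varepsilon$ in the space of
Theorem~\ref{main thm}(b).
\end{cor}

\begin{proof}
Put $y_k=\frac2n\ln_+(\sigma(k)/\varepsilon)$ and $v_k=1-e^{-y_k}$. By
\eqref{criterion}, the inequality $\tau(n)\le\varepsilon$ is equivalent to
$\sum_kv_k\le1$. The first implication follows from $v_k\le y_k$. If
$\sum_kv_k\le1$, then $v_k\le1/k$ by monotonicity, and therefore
\begin{equation*}
 (1-1/k)\,y_k\le(1-v_k)\,y_k=y_ke^{-y_k}\le1-e^{-y_k}=v_k.
\end{equation*}
Summation over $k$ gives the second implication.
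\end{proof}

We can now derive \eqref{new regular}. We also find that, for i.i.d.\ points, the
condition $\sigma(2n)\asymp\sigma(n)$ of \cite[Corollary~1]{krieg} is exactly
what is needed to reach the order of $\sigma(n)$ in all spaces.

\begin{cor}\label{regular cor}\leavevmode
\begin{itemize}
 \item[(a)] If $L$ satisfies \eqref{regular} and $\sigma\le L$, then
 $\eran(A_n)\le\sqrt2\,\max\{1,4r\}^rL(n)$ for all $n\in\IN$.
 \item[(b)] If $\sigma(k)\le(B/k)^r$ for all $k$, with $B,r>0$, then
 $\eran(A_n)\le\sqrt2\,(2rB/n)^r$ for all $n\in\IN$.
 \item[(c)] Let $\sigma$ be an infinite, positive and nonincreasing zero
 sequence. Then $\eiid(n)\preccurlyeq\sigma(n)$ holds for all spaces with these
 singular values if and only if $\sigma(2n)\asymp\sigma(n)$.
\end{itemize}
\end{cor}

\begin{proof}
For $y>0$, we have $\sum_k\ln_+(y/k)\le\int_0^y\ln(y/x)\,\d x=y$.

(a) Let $a=\max\{1,4r\}$ and $\varepsilon=a^rL(n)$. For $k\le n$, we apply
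\eqref{regular} $\lceil\log_2(n/k)\rceil$ times and obtain
$\sigma(k)\le L(k)\le(2n/k)^rL(n)$. For $k>n$, we have
$\sigma(k)\le\sigma(n)\le\varepsilon$. Hence
\begin{equation*}
 H(\varepsilon)\le2r\sum_k\ln_+\frac{2n}{ak}\le\frac{4rn}a\le n,
\end{equation*}
and Corollary~\ref{complexity cor} gives $\tau(n)\le\varepsilon$.

(b) For $\varepsilon=(2rB/n)^r$, we have
$H(\varepsilon)\le2r\sum_k\ln_+\frac n{2rk}\le n$.

(c) If $\sigma(2n)\asymp\sigma(n)$, then $L=\sigma$ satisfies \eqref{regular} for
some $r$, and (a) applies. For the converse, the term $m=n$ in the definition of
$\tau(2n)$ shows that
\begin{equation*}
 \tau(2n)\ge(1-1/n)^n\,\sigma(n)\ge\sigma(n)/4\qquad\text{for } n\ge2.
\end{equation*}
In the space of Theorem~\ref{main thm}(b), the relation
$\eiid(2n)\preccurlyeq\sigma(2n)$ thus forces $\sigma(n)\preccurlyeq\sigma(2n)$.
\end{proof}

We illustrate these results with two model sequences and with a problem in high
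dimension.

\begin{ex}[Polynomial decay]
Let $\sigma(k)=k^{-r}$ with $r>0$. Then $H(y^{-r})\le2ry$, and Stirling's formula
gives $H_-(y^{-r})=2ry-O(\ln^2y)$ as $y\to\infty$. By
Corollary~\ref{complexity cor},
\begin{equation*}
 \lim_{n\to\infty}n^r\,\tau(n)=(2r)^r.
\end{equation*}
In view of Theorem~\ref{main thm}(b), the constant in \eqref{new regular} cannot
be replaced by any number below $(2r)^r$.
\end{ex}

\begin{ex}[Exponential decay]
Let $\sigma(k)=e^{-\alpha k}$ with $\alpha>0$. This sequence violates
\eqref{regular}. We have $H(e^{-y})=2\sum_k(y-\alpha k)_+\le y^2/\alpha$ and
$H_-(e^{-y})=y^2/\alpha-O(y\ln y)$ as $y\to\infty$. Therefore
\begin{equation*}
 \eran(A_n)\le\sqrt2\,e^{-\sqrt{\alpha n}}\quad\text{for all } n,
 \qquad\text{and}\qquad\tau(n)=e^{-(1+o(1))\sqrt{\alpha n}}.
\end{equation*}
For the space of Theorem~\ref{main thm}(b), the exponent $\sqrt{\alpha n}$ is
thus asymptotically exact. In particular, \eqref{cd bound} fails for
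$\eiid$, whatever the constants $c$ and $C$ are.
\end{ex}

\begin{ex}[Mixed smoothness in high dimension]\label{mixed example}
Consider the complex Sobolev space on the torus $[0,1]^d$ with
$\norm f_F^2=\sum_{\|\alpha\|_\infty\le r}\norm{D^\alpha f}_2^2$, where
$r\in\IN$. Its singular values satisfy $\sigma(k)\le(2/k)^s$ for all $k$ with
$s=r/(2+\ln d)$, see \cite{tensor} and \cite[Example~1]{krieg}. The singular
functions are complex exponentials, so that $A_n$ samples uniformly.
Corollary~\ref{regular cor}(b) gives
\begin{equation*}
 \eran(A_n)\le\sqrt2\,(4s/n)^s\qquad\text{for all } n\in\IN.
\end{equation*}
The corresponding bound in \cite{krieg} is $2\,(2^{\lceil2s+4\rceil}/n)^s$. For
$d=500$ and $r=8$, it needs about $23$ times as many points to guarantee the
same error.
\end{ex}

\begin{rem}[Integration]
Let $\mu$ be a probability measure. As in \cite[Section~4]{krieg}, we may
integrate $A_nf$ exactly and add the mean of $f-A_nf$ over $n$ further
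independent points with distribution $\mu$. Given $A_nf$, this estimator of
$\int f\,\d\mu$ is unbiased with variance at most $\norm{f-A_nf}_2^2/n$. Its root
mean square error on $F_\circ$ is hence at most $\sqrt{2/n}\,\tau(n)$. In
Example~\ref{mixed example} with $d=500$, $r=8$ and $2n=10^6$, this is less than
$2.2\cdot10^{-8}$, compared with $5\cdot10^{-7}$ in \cite[Example~5]{krieg}.
\end{rem}

\begin{rem}[Implementation]
To run $A_n^p$, we must be able to evaluate the functions $b_k$ and to sample
from the densities $u_m$, just as for the method of \cite{krieg}. A step with
label $m$ takes $m$ values of basis functions and $O(m)$ arithmetic operations.
No linear system is solved. If only a nonincreasing majorant of $\sigma$ with
limit zero is known, we can compute $\tau(n)$ and $p^*$ from this majorant. The
proof of Theorem~\ref{main thm}(a) then applies without change.
\end{rem}

\section{A Method for a Prescribed Density}\label{prescribed section}

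Sometimes the distribution of the data is beyond our control. Let $\rho$ be any
probability density with respect to $\mu$, and let $(b_k)$ be any finite or
infinite orthonormal system. We denote by $K(m)$ the smallest constant such that
\begin{equation*}
 \sum_{k=1}^m|b_k|^2\le K(m)\,\rho\qquad\text{almost everywhere,}
\end{equation*}
and put $K(m)=\infty$ if there is none. This is the essential supremum of the
weighted inverse Christoffel function of $V_m$. The sequence $K$ is
nondecreasing, and integration shows that $K(m)\ge m$. The analysis of least
squares on $V_m$ by Cohen, Davenport and Leviatan \cite{cdl} and Cohen and
Migliorati \cite{cm} assumes that $K(m)$ is at most of order $n/\ln n$. The next
result requires no such relation. The contribution of the $k$-th coefficient to
the error bound decays exponentially in $n/K(k)$, for all $k$ at once.

\begin{thm}\label{prescribed thm}
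Let $n\in\IN$ and $t_k=n/K(k)$, where $n/\infty=0$. The linear algorithm
$B_n^\rho$ below uses $n$ i.i.d.\ points with density $\rho$ and satisfies
\begin{equation*}
 \IE\norm{f-B_n^\rho f}_2^2\le1700\,
 \Big(\|f^\perp\|_2^2+\sum_k(1+t_k)^4e^{-t_k}\,|\hat f(k)|^2\Big)
 \qquad\text{for all } f\in L^2.
\end{equation*}
In particular, if $(b_k)$ are the singular functions of $F$, then
\begin{equation*}
 \eran(B_n^\rho)\le42\,\sup_k\,\sigma(k)\,(1+t_k)^2e^{-t_k/2}.
\end{equation*}
\end{thm}

The numbers $1/K(k)$ take the place of the probabilities $p_k$, but their sum may
be infinite. For this reason, we do not divide the points among the levels. Every
level uses all of them. For $1\le j\le n+1$, let $d_j$ be the number of indices
$k$ with $t_k\ge j$ and put $W_j=V_{d_j}$. Since $t_k$ is nonincreasing and at
most $n/k$, we have
\begin{equation*}
 d_j\le n/j\qquad\text{and}\qquad
 \{0\}=W_{n+1}\subset W_n\subset\dots\subset W_1.
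\end{equation*}

\begin{alg}
Let $X_1,\dots,X_n$ be independent with density $\rho$. For $1\le i,j\le n$, put
\begin{equation*}
 q_j=\frac jn\qquad\text{and}\qquad
 R_{j,i}h=\frac{q_j\,h(X_i)}{\rho(X_i)}\,\kappa_{d_j,X_i}.
\end{equation*}
Start with $g=0$ and perform the sweeps $j=n,n-1,\dots,1$ in this order. In sweep
$j$, replace $g$ by $g+R_{j,i}(f-g)$ successively for $i=1,\dots,n$. The final
function $g$ is $B_n^\rho f$.
\end{alg}

The singular values are not needed for this method. The difficulty in its
analysis is that a sweep starts from a function that depends on the very points it
is about to use. We split the error made in a sweep into pieces that depend on
final segments of the sample. Each piece is then damped by the complementary
initial segment during the next sweep.

\begin{proof}[Proof of Theorem~\ref{prescribed thm}]
For a random function $Z$, we write $\norm Z_*=(\IE\norm Z_2^2)^{1/2}$. We have
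$q_j\|\kappa_{d_j,x}\|_2^2\le\rho(x)$ almost everywhere, since either $d_j=0$ or
$K(d_j)\le n/j$. Hence Lemma~\ref{step lemma} applies to $R_{j,i}$. The
restriction of $R_{j,i}$ to $W_j$ is the positive semidefinite operator
\begin{equation*}
 v\mapsto\frac{q_j}{\rho(X_i)}\,\langle v,\kappa_{d_j,X_i}\rangle_2\,\kappa_{d_j,X_i},
\end{equation*}
whose norm is almost surely at most one. So the operators
\begin{equation*}
 T_{j,i}=I-R_{j,i}\qquad\text{and}\qquad S_j=T_{j,n}\cdots T_{j,1}
\end{equation*}
almost surely map $W_j$ into itself with norm at most one. Moreover, if $Z$ takes
values in $W_j$ and is independent of $X_i$, then \eqref{step} gives
\begin{equation}\label{damping}
 \norm{T_{j,i}Z}_*^2\le(1-q_j)\norm Z_*^2\le e^{-q_j}\norm Z_*^2.
\end{equation}

\emph{Step 1: Decomposition of the error.}
For $1\le j\le n$, put
\begin{equation*}
 f_j=P_{d_j}f-P_{d_{j+1}}f,\qquad h_j=f-P_{d_j}f,
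\end{equation*}
and let $f_0=h_1$. Then $h_j=f_0+\dots+f_{j-1}$. During sweep $j$, the function
$z=P_{d_j}f-g$ lies in $W_j$, and the $i$-th step replaces it by
$T_{j,i}z-R_{j,i}h_j$. Let $z_j$ be its value at the end of the sweep, and let
$z_{n+1}=0$. The value at the start of the sweep is $f_j+z_{j+1}$, and so
\begin{equation*}
 z_j=S_j(f_j+z_{j+1})-\eta_j,\qquad
 \eta_j=\sum_{i=1}^n\eta_{j,i},\qquad
 \eta_{j,i}=T_{j,n}\cdots T_{j,i+1}R_{j,i}h_j.
\end{equation*}
Empty products of operators are the identity. Solving this recursion, we get
\begin{equation}\label{decomposition}
 f-B_n^\rho f=f_0+z_1
 =f_0+\sum_{j=1}^nS_1\cdots S_jf_j-\sum_{j=1}^nS_1\cdots S_{j-1}\eta_j.
\end{equation}
As the spaces are nested, each $S_l$ in this formula acts on an element of $W_l$
and does not increase its norm. The function $f_j$ is deterministic, so $n$
applications of \eqref{damping} give
\begin{equation}\label{signal}
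 \norm{S_1\cdots S_jf_j}_*\le\norm{S_jf_j}_*\le e^{-j/2}\norm{f_j}_2.
\end{equation}

\emph{Step 2: The error made within one sweep.}
By Lemma~\ref{step lemma}, the function $R_{j,i}h_j$ has mean zero, and
$\norm{R_{j,i}h_j}_*^2\le q_j\norm{h_j}_2^2$. Let $i<l$. Then $\eta_{j,l}$ does
not depend on $X_i$, while the expectation of $\eta_{j,i}$ with respect to $X_i$
vanishes. Thus $\IE\langle\eta_{j,i},\eta_{j,l}\rangle_2=0$. For a block
$J=\{a+1,\dots,b\}$ and $\eta_{j,J}=\sum_{i\in J}\eta_{j,i}$, we infer from
\eqref{damping} that
\begin{equation}\label{block}
 \norm{\eta_{j,J}}_*^2\le\sum_{i=a+1}^bq_j(1-q_j)^{n-i}\norm{h_j}_2^2
 \le e^{-q_j(n-b)}\norm{h_j}_2^2.
\end{equation}

\emph{Step 3: Damping by the next sweep.}
Let $j\ge2$. We partition $\{1,\dots,n\}$ into $j$ blocks of consecutive integers,
each of length at most $n/j+1$. For such a block $J=\{a+1,\dots,b\}$, the function
$\eta_{j,J}\in W_{j-1}$ depends only on $X_{a+1},\dots,X_n$. We can therefore
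apply \eqref{damping} to $T_{j-1,1},\dots,T_{j-1,a}$ in turn. The other factors of
$S_{j-1}$ have norm at most one. With \eqref{block}, this yields
\begin{equation*}
 \norm{S_{j-1}\eta_{j,J}}_*^2\le e^{-q_{j-1}a-q_j(n-b)}\norm{h_j}_2^2
 \le e^{-q_{j-1}(n-(b-a))}\norm{h_j}_2^2\le e^{3-j}\norm{h_j}_2^2,
\end{equation*}
since $q_{j-1}n=j-1$ and $q_{j-1}(b-a)\le2$. Summing over the blocks, we find
\begin{equation}\label{noise}
 \norm{S_1\cdots S_{j-1}\eta_j}_*\le j\,e^{(3-j)/2}\norm{h_j}_2
 \le j\,e^{(3-j)/2}\sum_{l=0}^{j-1}\norm{f_l}_2.
\end{equation}
For $j=1$, the same bound follows from \eqref{block} with $a=0$ and $b=n$.

\emph{Step 4: Summation.}
For $l\ge0$, we write $j=l+1+s\le(l+1)(s+1)$ to see that
\begin{equation*}
 \sum_{j>l}j\,e^{(3-j)/2}\le(l+1)\,e^{1-l/2}\sum_{s\ge0}(s+1)e^{-s/2}
 \le18\,(l+1)\,e^{-l/2}.
\end{equation*}
We insert \eqref{signal} and \eqref{noise} into \eqref{decomposition} and apply
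the Cauchy--Schwarz inequality:
\begin{equation*}
 \norm{f-B_n^\rho f}_*^2
 \le\Big(19\sum_{l=0}^n(l+1)e^{-l/2}\norm{f_l}_2\Big)^2
 \le\frac{361\pi^2}6\sum_{l=0}^n(l+1)^4e^{-l}\norm{f_l}_2^2.
\end{equation*}
The function $f_l$ consists of the terms $\hat f(k)b_k$ with
$\lfloor t_k\rfloor=l$, together with $f^\perp$ if $l=0$. For these $k$, we have
$(l+1)^4e^{-l}\le e\,(1+t_k)^4e^{-t_k}$. Since $361\pi^2e/6<1700$, the first
assertion is proved. The second follows from \eqref{F norm}.
\end{proof}

\begin{ex}[Uniform points and the Walsh system]
Let $\mu$ be a probability measure, $\rho=1$ and $|b_k|=1$ for all $k$. Then
$K(k)=k$, and Theorem~\ref{prescribed thm} gives
\begin{equation*}
 \eran(B_n^\rho)\le C\,\sup_k\,\sigma(k)\,e^{-n/(3k)}
\end{equation*}
with an absolute constant $C$, simultaneously for all sequences $\sigma$. Now let
$(b_k)_{k\in\IN}$ be the Walsh system on $[0,1)$ in Paley order. If $m$ is a power
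of two, $V_m$ contains the function $\phi_m=\sqrt m\,\mathbf 1_{[0,1/m)}$, and so
$\sigma(m)\phi_m\in F_\circ$. Given $k\ge2$, choose such an $m$ with
$k/2<m\le k$. By \eqref{fooling}, every algorithm $A$ with $n$ independent uniform
points satisfies
\begin{equation*}
 \eran(A)\ge\sigma(m)(1-1/m)^{n/2}\ge\sigma(k)\,4^{-n/k}.
\end{equation*}
The same functions show that the weight $(1+t_k)^4e^{-t_k}$ in
Theorem~\ref{prescribed thm} cannot be replaced by a constant multiple of
$e^{-ct_k}$ with $c>1$, for any algorithm. Otherwise, \eqref{fooling} would give
$(1-1/m)^n\le Ce^{-cn/m}$ for all $n$ and all powers of two $m$, which fails for
large $m$ as $n\to\infty$.
\end{ex}

\begin{rem}[Open questions]
We do not know whether the factor $(1+t_k)^4$ in Theorem~\ref{prescribed thm} can
be dropped. The example for Theorem~\ref{main thm}(c) has $n=1$, so that a smaller
constant may be possible for large $n$. Finally, our lower bounds need identically
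distributed points. They leave open whether \eqref{cd bound} can be achieved with
independent points whose distributions differ.
\end{rem}

\end{document}
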